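# How Much Does Model Checking Protect a Two-Sample Similarity Test? Minimax Rates under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Huang, Tan and Zhu (2026) test jointly that two sparse regression models are correctly specified and that their squared $L_2$ discrepancy lies within a tolerance. We ask how far the discrepancy between the *true* regression functions must exceed the tolerance before some test of this joint null can detect it. We assume that each regression function is $\nu$-Hölder and depends on a fixed number $s$ of $p$ bounded covariates, and that the errors are sub-Gaussian. The two covariate laws are unknown, with low-dimensional marginal densities bounded above and below.

Let $\beta=\nu/s$ and $L=\log(ep)=n^{o(1)}$. The minimax excess is of order $\sqrt{L/n}$ for $\beta>1/2$. It equals $n^{-\beta}\exp\{-(c+o(1))\sqrt{\log n}\}$, with an explicit $c$, for $1/4<\beta<1/2$. It is of order $(\sqrt L/n)^{2\beta/(1+4\beta)}$ for $\beta<1/4$. We also find the exponent when $L$ grows as $n^\gamma$ with $\gamma<1$. For $p=s$, including correct specification in the null improves the exponent exactly when $\beta<1/4$.

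## 1 Introduction

When two populations are compared through their regression functions, one usually wants to know whether a distance between them exceeds a tolerance (see, for example, Dette et al., 2020). In high dimensions that distance is computed from fitted sparse models, and it is informative only if the models are adequate. Peng et al. (2026) therefore place both requirements in one null hypothesis. Their test adds a gated goodness-of-fit statistic for each sample to a statistic for similarity.

Their similarity analysis concerns the discrepancy $d$ between the two best-fitting models. The reason for checking the models, however, is to learn about the discrepancy $D$ between the true regression functions. This raises the question studied here: *if the best possible test of the joint null accepts, how large can $D$ still be?*

The difficulty comes from covariate shift. The discrepancy is averaged over the pooled covariate law, while each model can be checked only on its own sample. A lack of fit that is orthogonal to the model in one population need not be orthogonal to it in the other. It can therefore change $D$ to first order while leaving $d$ unchanged.

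Two lines of work come close to this question. The first is specification testing, where minimax rates are measured in the norm of the lack of fit (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). Janková et al. (2020) treat sparse generalized linear models, and Hou and Xia (2026) assess fit under a shifted covariate law.

The second is inference on functionals when the model is not trusted. Robins et al. (2008, 2009) developed higher-order estimators and lower bounds, and Liu et al. (2020) used such estimators to test for bias. Armstrong and Kolesár (2021) studied worst-case bias given the design. Aronow and Lopatto (2026) found the minimax exponent for variance estimation under a rough design density, using a moment-matching lower bound with a factor $e^{-C\sqrt{\log n}}$. To our knowledge, no minimax rate in terms of $D$ was known for the joint null.

We make three contributions, all under Conditions 1–3 below.

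1. We find the minimax separation for the joint null. It has three regimes. In two of them we determine its order. In the third we determine it up to the constant in a factor $e^{-c\sqrt{\log n}}$, and we find that constant when $\log p=n^{o(1)}$.
2. We show what the specification hypothesis is worth. For $p=s$ it improves the exponent exactly when $\nu<s/4$.
3. We construct a test that attains these rates. It supplements an omnibus check with a check in the direction that affects $D$.

Several tools are borrowed. The omnibus statistic is of the type introduced by Zheng (1996), and the directional statistic is a higher-order estimator in the sense of Robins et al. (2008). The pairing of polynomial approximation with moment matching is due to Lepski et al. (1999), and our Chebyshev extremal problem appears in Wu and Yang (2019).

Section 2 states the problem, Section 3 gives the rates, and Section 4 constructs the test. Section 5 interprets the results for transfer learning, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

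**Notation.** For a function, $\|\cdot\|$ is the Lebesgue $L_2$ norm on $[0,1]^p$. For a matrix, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $p$. All $O_P$ statements are uniform over the laws considered, and all bounds are for sufficiently large $n$.

## 2 Problem Setup and Preliminary Definitions

We observe two independent i.i.d. samples, each of size $n$, from
$$Y^{(l)}=m_l(X^{(l)})+\epsilon^{(l)},\qquad X^{(l)}\sim F_l \text{ on }[0,1]^p,\qquad l=0,1.$$
For a fixed known $\zeta\in(0,1)$, put $F=\zeta F_0+(1-\zeta)F_1$ and
$$D=\int (m_0-m_1)^2\,dF .$$
Fix an integer $s\le p$, a smoothness $\nu>0$ and a tolerance $\Delta>0$. The working models are
$$\mathcal G_l=\{x\mapsto g_l(\theta_0+\theta^\top x):\ \|\theta\|_0\le s,\ |\theta_0|+\|\theta\|_1\le R_0\}.$$

**Condition 1.** Every set of at most $2s$ coordinates of $X^{(l)}$ has a Lebesgue density with values in $[a,b]$, where $0<a<1<b<\infty$.

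**Condition 2.** The function $m_l$ depends on at most $s$ coordinates and has $\nu$-Hölder norm at most $R_1$. For a fixed $\sigma\ge1$ and all real $t$, $\mathbb E[e^{t\epsilon^{(l)}}\mid X^{(l)}]\le e^{\sigma^2t^2/2}$.

**Condition 3.** The links $g_l$ are infinitely differentiable with $\dot g_l>0$, and the members of $\mathcal G_l$ have $\nu$-Hölder norm at most $R_1-1$. There are constant functions $\bar m_l\in\mathcal G_l$ with $(\bar m_0-\bar m_1)^2=\Delta$.

Condition 1 imposes no smoothness on the design and no overlap between the full $p$-dimensional laws. Among laws satisfying these conditions, consider
$$H_0:\ m_0\in\mathcal G_0,\ m_1\in\mathcal G_1,\ 0<D\le\Delta
\qquad\text{versus}\qquad H_1(\rho):\ D\ge\Delta+\rho .$$
Under $H_0$ we have $D=d$, so $H_0$ is the joint null of Peng et al. (2026) for these models.

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\rho_n^*$ is the infimum of those $\rho$ for which some test has size at most $\alpha$ on $H_0$ and power at least $1-\alpha$ on $H_1(\rho)$. Tests may depend on the constants in Conditions 1–3. Write
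$$L=\log(ep),\qquad \beta=\frac{\nu}{s},\qquad \eta=\Big(\frac{\sqrt L}{n}\Big)^{\frac{2\beta}{1+4\beta}},\qquad q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \tau=\log\frac1q .$$
Throughout, we assume that $\log L/\log n\to\gamma\in[0,1)$. The case $\gamma=0$ includes fixed $p$ and polynomially growing $p$.

**Remark 1.** The results also hold for unequal sample sizes of the same order. Discard observations for the upper bounds and add observations for the lower bounds.

## 3 Separation Rates for the Joint Hypothesis

### 3.1 Motivation from the gated test

Take $p=1$ and identity links. Let $P$ be the cubic Legendre polynomial on $[0,1]$, so that $|P|\le1$ and $\int P^2=1/7$. Let $F_1$ be uniform and let $F_0$ have density $1+cP$ for a small $c>0$. With $\bar m_0-\bar m_1=\sqrt\Delta$, set
$$m_0=\bar m_0+\delta\,(c/7-P),\qquad m_1=\bar m_1 .$$
The function $c/7-P$ is orthogonal to $1$ and $x$ under $F_0$, so the least-squares discrepancy is $d=\Delta$. Its mean under $F_1$ is $c/7$, so
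$$D\ge\Delta+\tfrac27(1-\zeta)c\sqrt\Delta\,\delta .$$

Let $h\to0$ be the bandwidth of the model check in Peng et al. (2026). Under the conditions of their Theorem 4(2), their test has limiting power $\alpha$ when $\delta=n^{-1/2}h^{-1/4}$. It thus misses an excess of larger order than $n^{-1/2}$. Our first theorem shows that this loss is avoidable for smooth alternatives, and that polynomial losses are unavoidable for rough ones.

### 3.2 The three regimes

**Theorem 1.** *Suppose that Conditions 1–3 hold.*

(i) *If $\gamma>1-2\beta$, then $\rho_n^*\asymp\sqrt{L/n}$.*

(ii) *If $1-4\beta<\gamma<1-2\beta$, then*
$$n^{-\beta}e^{-C\sqrt{\log n}}\le\rho_n^*\le n^{-\beta}e^{-c\sqrt{\log n}} .$$
*If in addition $\gamma=0$, then*
$$\rho_n^*=n^{-\beta}\exp\Big\{-(2+o(1))\sqrt{\beta(1-2\beta)\,\tau\log n}\Big\}.\tag{1}$$

(iii) *If $\gamma<1-4\beta$, then $\rho_n^*\asymp\eta$.*

*If $\gamma=1-2\beta$ or $\gamma=1-4\beta$, then $\rho_n^*=n^{-\beta+o(1)}$.*

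In regime (ii) the exponent of $n$ does not depend on the dimension. In regime (iii), $\eta$ is the rate at which an omnibus test detects lack of fit in the $L_2$ norm. There, a lack of fit just below the detection threshold can change the *squared* distance $D$ by an amount comparable to its own norm.

### 3.3 The roles of covariate shift and of specification

Let $\rho_n^{\rm same}$ be the minimax separation when $F_0=F_1$ is added to both hypotheses. Let $\rho_n^{\rm free}$ be the minimax separation when the null is enlarged to $0<D\le\Delta$, with no specification requirement.

**Theorem 2.** *Suppose that Conditions 1–3 hold.*

(i) *$\rho_n^{\rm same}\le C(\sqrt{L/n}+\eta^2)$.*

(ii) *If $\beta<1/2$, then*
$$\rho_n^{\rm free}\ge c\,n^{-\beta}\exp\Big\{-2\sqrt{\beta(1-2\beta)\tau\log n}\Big\}.$$

(iii) *Let $p=s$. Then $\rho_n^{\rm free}$ has the form (1) for every $\beta<1/2$. It equals $n^{-1/2+o(1)}$ for $\beta=1/2$ and is of order $n^{-1/2}$ for $\beta>1/2$.*

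By part (i), the rate $\eta$ in Theorem 1(iii) is caused by covariate shift. By part (ii), the joint null is polynomially easier to test than the model-free null throughout that regime, because $\eta=n^{-\beta(2-\gamma)/(1+4\beta)+o(1)}$ and $2-\gamma>1+4\beta$. By part (iii), when $p=s$ and $\beta>1/4$, the two problems have the same rate to the precision of Theorem 1. In particular, they share the constant in (1) when $1/4<\beta<1/2$.

## 4 A Rate-Optimal Joint Test

### 4.1 Test construction and level

Split each sample into three equal parts. In this section and in Sections S1–S4, $n$ denotes the size of one part, which affects only constants.

From the first part, choose $\hat m_l\in\mathcal G_l$ to minimize
$$\sum_i\Big\{\int_0^{t_i}g_l(t)\,dt-Y_it_i\Big\},\qquad t_i=\theta_0+\theta^\top X_i .$$
Let $\hat S_l$ be the support of the fitted $\theta$. From the two second parts, use independent coin tosses to obtain an i.i.d. sample $Z_1,\dots,Z_n$ from $F$. On the third part of sample $l$, form the residuals $e_i=Y_i-\hat m_l(X_i)$.

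With $\hat\psi=\hat m_0-\hat m_1$, $r_l=m_l-\hat m_l$ and $T_l=\int\hat\psi\, r_l\,dF$, we have
$$D=\int\hat\psi^2\,dF+2T_0-2T_1+\int(r_0-r_1)^2\,dF.\tag{2}$$
The test has one component for each type of term in (2).

Fix $l$ and a set $S$ of $s$ coordinates. At level $j$, partition $[0,1]^p$ into $M_j=2^{js}$ cells $B$ by cutting each coordinate in $S$ into $2^j$ equal intervals. Let $V_j$ consist of the functions that are, on each cell, polynomials in $x_{S\cup\hat S_l}$ of degree at most $k+\lceil\nu\rceil$. Here $k$ is a large constant, fixed in Section S2.

On each cell take a rescaled Legendre basis $\phi_B\in\mathbb R^K$, orthonormal for the uniform probability on $B$ and zero outside $B$. Both $K$ and $\|\phi_B\|_\infty$ are bounded.

Choose $j_*$ with $M_{j_*}\asymp(n/\sqrt L)^{2/(1+4\beta)}$, so that
$$M_{j_*}^{-\beta}\asymp\eta,\qquad \sqrt{M_{j_*}L}/n\asymp\eta^2 .\tag{3}$$
Let $\mathbf W$ have zero diagonal and off-diagonal entries $M_{j_*}\sum_B\phi_B(X_i)^\top\phi_B(X_{i'})$, where the sum is over cells of level $j_*$. Let $\omega\in\mathbb R^n$ be the weight vector of Proposition 3 below, using its part (b) if $\gamma<1-2\beta$ and its part (a) otherwise. Both $\mathbf W$ and $\omega$ depend on $(l,S)$.

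The test rejects if at least one of the following holds:

- **Similarity:** $n^{-1}\sum_i\hat\psi(Z_i)^2>\Delta+C_*\sqrt{L/n}$.
- **Omnibus check:** $e^\top\mathbf We>C_*(\sqrt L\,\|\mathbf W\|_F+L\|\mathbf W\|_{op})$ for some $(l,S)$.
- **Directional check:** $|\omega^\top e|>C_*\sqrt L\,\|\omega\|_2$ for some $(l,S)$.

**Proposition 1.** *Under Conditions 1–3, if $C_*$ is large enough, the test has size at most $\alpha$ on $H_0$. This holds for any weights that do not depend on the responses in the third parts.*

### 4.2 Power analysis

Condition on the first parts. Fix $l$, and let $S$ contain the coordinates on which $m_l$ depends. We drop the index $l$.

**Proposition 2.** *Under Conditions 1–3, there is a constant $C$ such that, if $\|r\|>C(\eta+\sqrt{L/n})$, the omnibus check rejects with probability at least $1-\alpha$.*

Together with the Cauchy–Schwarz inequality, this controls $T$ at rate $\eta+\sqrt{L/n}$, which is optimal in regime (iii). For the other regimes we need a sharper bound.

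**Proposition 3.** *Assume Conditions 1 and 2. There are weights $\omega$, depending only on the fitted functions and the covariates, with the following property. Suppose that $r$ and $\hat\psi$ are bounded by a constant and that, for some $u\ge0$ and all $j$,*
$$\inf_{\phi\in V_j}\|r-\phi\|_\infty\le C(M_j^{-\beta}+u).\tag{4}$$
*Put $\mathcal R=|\omega^\top e-T|+\sqrt L\,\|\omega\|_2$.*

(a) *The weights can be chosen so that $\mathcal R=O_P(\sqrt{L/n}+n^{-\beta+o(1)}+u)$.*

(b) *Let $\gamma<1-2\beta$, fix $\kappa\in(0,2)$, and set $x=\kappa\sqrt{\beta(1-2\beta-\gamma)\tau\log n}$. The weights can be chosen so that*
$$\mathcal R=O_P\{(\log n)^C(n^{-\beta}e^{-x}+u)\}.$$

## 5 Application to Transfer Learning

Regard population $0$ as the target and population $1$ as the source. Under Conditions 1–3, the probability that the test accepts a source with $D\ge\Delta+\rho$ is at most $\alpha$, once $\rho$ exceeds the corresponding upper bound in Theorem 1. This holds whether or not the working models are correct. Non-rejection therefore carries a quantitative guarantee about the true regression functions.

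For example, take Lipschitz regression functions and polynomially growing $p$. With one active covariate, the margin is of order $\sqrt{\log p/n}$. With three it is $n^{-1/3+o(1)}$. With five it is $n^{-2/9+o(1)}$, whereas every model-free test needs at least $n^{-1/5-o(1)}$. In the last case, equal covariate laws would reduce the margin to at most $n^{-4/9+o(1)}$.

## 6 Discussion

Our results concern rates, and we report no numerical study. The test uses the constants in Conditions 1–3, searches over all sets of $s$ coordinates, and is not calibrated to have size exactly $\alpha$. Both $s$ and $\Delta$ are fixed, whereas Peng et al. (2026) allow the sparsity to grow.

Two refinements of Theorem 1 are not settled here: the constant multiplying $\sqrt{\log n}$ in regime (ii) when $\gamma>0$, and the subpolynomial factors on the two boundary lines.

## Supplementary Material

### S1. Proof of Proposition 1

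Assume $H_0$, and write $\tilde X=(1,X^\top)^\top$. Let $v$ be the estimation error in $(\theta_0,\theta)$, which has at most $2s+1$ nonzero entries. Since $\dot g_l$ is bounded below on $[-R_0,R_0]$, the minimizing property gives
$$\frac cn\sum_i(v^\top\tilde X_i)^2\le\Big\|\frac1n\sum_i\epsilon_i\tilde X_i\Big\|_\infty\|v\|_1 .$$
By Condition 1, $\mathbb E(v^\top\tilde X)^2\ge c\|v\|_1^2$ for every fixed $v$ with this sparsity.

Sub-Gaussian tail bounds and a union bound show that all entries of $n^{-1}\sum\epsilon_i\tilde X_i$, and of the centered empirical Gram matrix, are $O_P(\sqrt{L/n})$. Hence, with probability at least $1-\alpha/3$,
$$\|r_0\|_\infty\vee\|r_1\|_\infty\le C\sqrt{L/n}.$$
Work on this event. Then $\int\hat\psi^2dF\le\Delta+C\sqrt{L/n}$. By Chebyshev's inequality, the similarity component rejects with probability at most $\alpha/3$ for large $C_*$.

Now condition also on all covariates and coin tosses. We have $e=\epsilon+\mathbf r$, where $\|\mathbf r\|_2\le C\sqrt L$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for independent centered sub-Gaussian $\epsilon_i$ and a matrix $\mathbf W$ with zero diagonal,
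$$\mathbb P\{|\epsilon^\top\mathbf W\epsilon|>C(\sqrt t\,\|\mathbf W\|_F+t\|\mathbf W\|_{op})\}\le2e^{-t}.$$
Each of the following bounds also fails with probability at most $2e^{-t}$:
$$|\omega^\top\epsilon|\le C\sqrt t\,\|\omega\|_2,\qquad |\mathbf r^\top\mathbf W\epsilon|\le C\sqrt{tL}\,\|\mathbf W\|_{op}.$$
Deterministically, $|\omega^\top\mathbf r|\le C\sqrt L\|\omega\|_2$ and $|\mathbf r^\top\mathbf W\mathbf r|\le CL\|\mathbf W\|_{op}$. There are at most $2e^{sL}$ pairs $(l,S)$. Taking $t$ to be a large multiple of $L$, and then $C_*$ large, bounds the probability that either check rejects by $\alpha/3$. ∎

### S2. Proof of Proposition 2

**Lemma S1.** *There is a constant $C_0$, not depending on $k$, such that for all $j$,*
$$\inf_{\phi\in V_j}\|r-\phi\|_\infty\le CM_j^{-\beta}+C_0\|r\|^2/k .$$

*Proof.* Write $\hat m=g(t+v)$, where $t$ contains the intercept and the coordinates in $S$, and $v$ contains the other coordinates. Let $\varsigma$ be the $\ell_1$ norm of the coefficients in $v$, so that $|v|\le\varsigma$. Since $m$ depends only on $x_S$, conditioning on $x_S$ under Lebesgue measure gives
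$$\|r\|^2\ge\Big(\inf_{[-R_0,R_0]}\dot g\Big)^2\operatorname{Var}(v)\ge c\varsigma^2 .$$

Approximate $v\mapsto g(t+v)$ on $[-\varsigma,\varsigma]$ by its Bernstein polynomial $\sum_ig(t+v_i)b_i(v)$ of degree $k$. The error is at most $\sup_{[-R_0,R_0]}|\ddot g|\,\varsigma^2/(2k)$, and the $b_i$ are nonnegative with sum one. Finally, replace $m$ and each $g(t+v_i)$ by their Taylor polynomials in $x_S$ on each cell. This adds an error of at most $C2^{-j\nu}=CM_j^{-\beta}$. ∎

As $\|r\|$ is bounded, we may fix $k$ so that $C_0\|r\|/k\le a/(4b)$ always holds.

Put $M=M_{j_*}$. Let $f$ be the density of $X_{S\cup\hat S}$, and let $\mu$ be the norm of the Lebesgue projection of $rf$ on $V_{j_*}$. The U-statistic $U=e^\top\mathbf We/\{n(n-1)\}$ has mean $\mu^2$. Since $\mathbb E[e_i^2\mid X_i]\le C$, its Hoeffding decomposition gives
$$\operatorname{Var}U\le C(\mu^2/n+M/n^2).$$

We also have $\mathbb E\|\mathbf W\|_F^2\le Cn^2M$. By bounding row sums, $\|\mathbf W\|_{op}$ is at most $CM$ times the largest cell count. Bernstein's inequality then gives $\|\mathbf W\|_{op}=O_P(n+M\log n)$. Hence, on an event of probability at least $1-\alpha$, non-rejection implies
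$$\mu^2\le C\Big(\frac{\sqrt{ML}}n+\frac Ln+\frac{ML\log n}{n^2}\Big)\le C\Big(\eta^2+\frac Ln\Big).\tag{5}$$
The last step uses (3) and $\eta^2\log n\to0$.

If $\|r\|$ exceeds a large multiple of $\eta$, Lemma S1 provides $\phi\in V_{j_*}$ with $\|r-\phi\|\le a\|r\|/(2b)$. Then $\|\phi\|\le2\|r\|$ and
$$a\|r\|^2\le\int\phi\, rf+\int(r-\phi)\,rf\le2\mu\|r\|+\frac a2\|r\|^2 .$$
Thus $\mu\ge a\|r\|/4$. This contradicts (5) when $\|r\|$ exceeds a large multiple of $\eta+\sqrt{L/n}$. ∎

### S3. Proof of Proposition 3

For a cell $B$ of level $j$, define
$$\mathbf G_B=M_j\mathbb E[\phi_B(X)\phi_B(X)^\top],\qquad A_B=M_j\mathbb E[\phi_B(X)e],\qquad \Psi_B=M_j\mathbb E[\phi_B(Z)\hat\psi(Z)].$$
The spectrum of $\mathbf G_B$ lies in $[a,b]$, and $A_B$ and $\Psi_B$ are bounded.

The $L_2(F_l)$ projection of $r$ on $V_j$ equals $Q_jr=\phi_B^\top\mathbf G_B^{-1}A_B$ on $B$. The operators $Q_j$ are uniformly bounded in the supremum norm. So (4) gives $\|r-Q_jr\|_\infty\le Cu_j$, where $u_j=M_j^{-\beta}+u$. Therefore
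$$T^{(j)}:=\int\hat\psi\,Q_jr\,dF=M_j^{-1}\sum_B\Psi_B^\top\mathbf G_B^{-1}A_B\quad\text{satisfies}\quad|T-T^{(j)}|\le Cu_j.\tag{6}$$
Write $\ell=\log n$.

**Step 1: the base level.** Choose $j_0$ with $M:=M_{j_0}\asymp n\exp(-\ell^{2/3})$. Estimate $T^{(j_0)}$ by substituting empirical moments in (6). This gives $\omega^\top e$ with
$$\omega_i=\frac1n\sum_B\hat\Psi_B^\top\hat{\mathbf G}_B^{-1}\phi_B(X_i).$$
Set $\omega=0$ if some $\hat{\mathbf G}_B$ is singular.

Since $n/M\gg\ell$, Bernstein's inequality shows that, with probability tending to one, $\hat{\mathbf G}_B\succeq a\mathbf I/2$ and $\|\hat\Psi_B\|_2\le C$ for all $B$. On this event $\max_i|\omega_i|\le C/n$. With $Q=Q_{j_0}$,
$$\begin{aligned}\omega^\top e-T^{(j_0)}={}&\sum_i\omega_i\epsilon_i+\Big\{\frac1n\sum_i(\hat\psi\,Qr)(Z_i)-T^{(j_0)}\Big\}\\&+\frac1M\sum_B\hat\Psi_B^\top\hat{\mathbf G}_B^{-1}\Big\{\frac Mn\sum_i\phi_B(X_i)(r-Qr)(X_i)\Big\}.\end{aligned}$$
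The first two terms are $O_P(n^{-1/2})$. In the third, each vector in braces is centered and has second moment at most $Cu_{j_0}^2M/n$. Thus
$$|\omega^\top e-T^{(j_0)}|+\sqrt L\|\omega\|_2=O_P\big(\sqrt{L/n}+u_{j_0}\sqrt{M/n}\big).\tag{7}$$
Together with (6), this proves (a).

Under the assumptions of (b), $\beta<1/2$ and $\sqrt{L/n}$ is polynomially smaller than $n^{-\beta}$. So (7) is $O_P(n^{-\beta}e^{-x}+u)$. It remains to estimate the increments $T^{(j)}-T^{(j-1)}$ for $j>j_0$.

**Step 2: polynomial approximation of an increment.** Let $B$ be a cell of level $j$ with parent $B'$. On $B$ we have $\phi_{B'}=\mathbf R\phi_B$, where $\mathbf R$ depends only on the position of $B$ in $B'$. Put $\mathbf G=\operatorname{diag}(\mathbf G_B,\mathbf G_{B'})$. Then
$$T^{(j)}-T^{(j-1)}=\frac1{M_j}\sum_B\frac{\mathcal N_B}{\det\mathbf G},\qquad \mathcal N_B=\det\mathbf G\cdot\Psi_B^\top\big(\mathbf G_B^{-1}A_B-\mathbf R^\top\mathbf G_{B'}^{-1}A_{B'}\big).$$
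By Cramer's rule, $\mathcal N_B$ is a polynomial of bounded degree in the cell moments, and it is linear in $(A_B,A_{B'})$. The vector in parentheses lists the coefficients of $Q_jr-Q_{j-1}r$ on $B$. Hence $|\mathcal N_B|\le Cu_j$.

Set $\boldsymbol\Gamma=\{2\mathbf G-(a+b)\mathbf I\}/(b-a)$ and $c_*=(\sqrt a+\sqrt b)^2/4$. Then $\|\boldsymbol\Gamma\|_{op}\le1$ and
$$\mathbf G=c_*(\mathbf I+2q\boldsymbol\Gamma+q^2\mathbf I).$$
For $|z|<1$, expand
$$\det(\mathbf I+2z\boldsymbol\Gamma+z^2\mathbf I)^{-1}=\sum_{i\ge0}\pi_i(\boldsymbol\Gamma)z^i .$$
The determinant is one plus a fixed polynomial in which every monomial has positive degree in $z$ and no larger degree in $\boldsymbol\Gamma$. A geometric expansion therefore shows that $\pi_i$ has degree at most $i$, with absolute coefficients summing to at most $C^i$.

The determinant is also a product of $4K$ factors of the form $1+ze^{\pm\mathrm i\vartheta}$ with $\vartheta$ real. So $|\pi_i(\boldsymbol\Gamma)|\le(i+1)^{4K}$.

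Replace $1/\det\mathbf G$ by $c_*^{-2K}\sum_{i\le J}\pi_i(\boldsymbol\Gamma)q^i$. This changes the increment by at most
$$Cu_j(J+1)^{4K}q^J.\tag{8}$$
Each summand is now a polynomial in the cell moments of degree at most $J+C$, with absolute coefficients summing to at most $C^{J+1}$. It is still linear in $(A_B,A_{B'})$.

**Step 3: unbiased estimation of the polynomial.** Fix a monomial and one of the $2^s$ positions of $B$ in its parent. Cells in this position have distinct parents. Each factor of the monomial is the mean of a function of one observation. That function vanishes off $B'$ and has second moment at most $CM_j$.

Split the third part and the $Z_i$ into $J+C$ batches of common size $N\asymp n/(J+1)$. Replace each factor by its average over a separate batch. The resulting product $\hat\mu_B$ is linear in $e$ and unbiased for the monomial $\mu_B$. Moreover,
$$\mathbb E\hat\mu_B^2\le\{C(1+M_j/N)\}^{J+C}.$$

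For distinct cells $B$ and $\tilde B$, disjointness of supports gives $\mathbb E\hat\mu_B\hat\mu_{\tilde B}=\varkappa\mu_B\mu_{\tilde B}$. Here $\varkappa\in[0,1]$ is $1-1/N$ raised to the degree of the monomial. Consequently,
$$\operatorname{Var}\Big(\sum_B\hat\mu_B\Big)=\sum_B\mathbb E\hat\mu_B^2-\varkappa\sum_B\mu_B^2-(1-\varkappa)\Big(\sum_B\mu_B\Big)^2\le\sum_B\mathbb E\hat\mu_B^2 .$$

Sum over monomials and positions using the triangle inequality. The estimator $(\omega^{(j)})^\top e$ of the increment has bias at most (8) and variance at most
$$M_j^{-1}\{C(J+1)(1\vee M_j/n)\}^{J+C}.\tag{9}$$
Repeating the calculation with independent random signs in place of the $e_i$ shows that (9) also bounds $\mathbb E\|\omega^{(j)}\|_2^2$.

**Step 4: choice of degrees.** Put $t_j=\log(M_j/n)$. Use the levels $j_0<j\le j_1$, where $j_1$ is the first level with $\beta t_{j_1}\ge x$. At level $j$ take
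$$J=\lceil(x-\beta t_j)_+/\tau\rceil .$$
Both $J$ and the number of levels are $O(\ell^{2/3})$. Since $M_j^{-\beta}q^J\le n^{-\beta}e^{-x}$, the biases (8) and the remainder $|T-T^{(j_1)}|$ sum to at most $\ell^C(n^{-\beta}e^{-x}+u)$.

Next, $(J+C)(t_j)_+\le x^2/(4\beta\tau)+O(\sqrt\ell)$ and $\{C(J+1)\}^{J+C}=n^{o(1)}$. Hence $L$ times (9) is at most
$$n^{-1+\gamma+(\kappa^2/4)(1-2\beta-\gamma)+o(1)}\le n^{-2\beta-c}.$$
Adding the $\omega^{(j)}$ to the base weights proves (b). ∎

### S4. Upper bounds in Theorems 1 and 2

Condition on the first parts. By Proposition 2, we may assume that $\|r_l\|^2\le Cu$ for both $l$, where $u=\eta^2+L/n$. Lemma S1 then gives (4).

By (2), on an event of probability at least $1-\alpha$, non-rejection implies
$$D-\Delta\le C(\sqrt{L/n}+u)+2|T_0|+2|T_1| .$$
On the same event, it implies that each $|T_l|$ is at most a constant times the bound in Proposition 3. In addition, $|T_l|\le C\sqrt u$ always.

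To see that $u$ is negligible, put $y=\sqrt{L/n}\vee n^{-\beta}$. Then $\sqrt L/n\le y^{1+1/(2\beta)}$, so
$$u\le2y^{1+1/(1+4\beta)} .$$
Thus $u$ is polynomially smaller than $y$. The cases of Theorem 1 follow.

- Proposition 3(a) gives the upper bound in (i) and on the line $\gamma=1-2\beta$.
- Proposition 3(b) gives the upper bound in (ii). Letting $\kappa\uparrow2$ gives the upper bound in (1).
- The bound $|T_l|\le C\sqrt u$ gives the upper bound in (iii), where $M_{j_*}\ge n\ge L$ and hence $\sqrt{L/n}\le C\eta$ by (3). It also covers the line $\gamma=1-4\beta$.

For Theorem 2(i), use $\omega_i=\hat\psi(X_i)/n$. If $F_0=F_1$, then $\mathcal R=O_P(\sqrt{L/n})$, and the bound follows.

For Theorem 2(iii), let $p=s$. Take $\hat m_l$ to be a local polynomial estimator, projected in $L_2$ on the Hölder ball. It attains the standard rate $\|r_l\|^2=O_P(n^{-2\beta/(1+2\beta)})$ (Stone, 1982), and (4) holds with $u=0$.

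Estimate $D$ from (2), using the sample mean of $\hat\psi(Z_i)^2$ and Proposition 3, and omitting the last term. That term is polynomially smaller than $n^{-\beta}$ if $\beta<1/2$, and it is $O_P(n^{-1/2})$ otherwise. Thresholding this estimator gives the stated upper bounds. ∎

### S5. Lower bounds in Theorems 1 and 2

In every construction, $F_1$ is uniform and $Y^{(1)}=\bar m_1\pm1$ with equal probabilities, independently of $X^{(1)}$. Sample $1$ then has the same law under both hypotheses. In sample $0$, let
$$Y^{(0)}=\bar m_0+\xi,\qquad \xi\in\{-1,1\},\qquad \mathbb E[\xi\mid X]=w(X).$$
Condition 2 holds if $w$ depends on at most $s$ coordinates and has Hölder norm at most one. Changing the sign of $\xi$ if necessary, assume that $\bar m_0-\bar m_1=\sqrt\Delta$. Then
$$D=\Delta+2\sqrt\Delta\int w\,dF+\int w^2\,dF,\tag{10}$$
and $w=0$ gives a law in $H_0$.

It suffices to find two priors, giving probability $1-o(1)$ to the null and to $H_1(\rho)$ respectively, whose mixtures have a sufficiently small $\chi^2$ divergence or Hellinger distance. By convexity,
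$$e^{cL}-1\le c\,ep\qquad(0\le c\le1).\tag{11}$$

**Step 1: the bound $\sqrt{L/n}$.** Let the coordinates of $X^{(0)}$ be independent with density $1+cP$, as in Section 3.1, with $c$ small enough for Condition 1. Take $w=\delta\{c/7-P(x_i)\}$ with $i$ uniform on $\{1,\dots,p\}$.

These $p$ functions are centered and mutually orthogonal under $F_0$. So the divergence from $w=0$ is at most $(e^{4n\delta^2}-1)/p$. By (11), this is small when $\delta$ is a small multiple of $\sqrt{L/n}$. By (10), $D-\Delta$ is at least a constant times $\delta$.

This proves the lower bound in Theorem 1(i) and on the line $\gamma=1-2\beta$. Since $\rho_n^{\rm free}\ge\rho_n^*$, it also proves the lower bounds in Theorem 2(iii) for $\beta\ge1/2$.

**Step 2: a design that hides the mean of $w$.** We use $\bar p$ disjoint blocks of $s$ coordinates, in one of two ways:

- $\bar p=\lfloor p/s\rfloor$ and $[a',b']=[a^{1/(2s)},b^{1/(2s)}]$;
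- $\bar p=1$ and $[a',b']=[a,b]$.

The blocks are independent with densities in $[a',b']$. The remaining coordinates are independent and uniform. Condition 1 holds in both cases. Define $q'$ and $\tau'$ from $(a',b')$ as in Section 2.

By Chebyshev's extremal theorem, the uniform distance on $[a',b']$ from the function $1$ to the span of $z,\dots,z^J$ equals $2/(q'^J+q'^{-J})$. This is at least $q'^J$. The Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates the span and has total mass at least $q'^J$. Its polar decomposition defines a random pair $(z,v)\in[a',b']\times\{-1,1\}$ with
$$\mathbb E[vz^i]=0\quad(1\le i\le J),\qquad \mathbb Ev\ge q'^J.\tag{12}$$

On $[0,1]^s$, let $\chi=1$ where $x_1\le t_0$ and $\chi=-t_0/(1-t_0)$ elsewhere, so that $\int\chi=0$. Choose $t_0$ so small that $1+(z-1)\chi\in[a',b']$ for all $z\in[a',b']$. Let $0\le\varphi\le1$ be a nonzero smooth function supported in the interior of $\{\chi=1\}$, and put $\bar\varphi=\int\varphi$.

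Divide each block into $M\ge n$ congruent cubes $B$, and let $\chi_B,\varphi_B$ be the rescaled functions. For all cubes of all blocks, draw independent pairs $(z_B,v_B)$ satisfying (12). Give the block the density $1+(z_B-1)\chi_B$ on $B$.

Under the null prior, $w=0$. Under the alternative prior, choose one block uniformly and set, on that block,
$$w=\delta\sum_Bv_B\varphi_B,\qquad \delta=\kappa_0M^{-\beta}.$$
For a small constant $\kappa_0$, the Hölder norm of $w$ is at most one. Moreover,
$$\int w\,dF=\frac{\delta\bar\varphi}M\sum_Bv_B(\zeta z_B+1-\zeta).$$
By (12), this has mean at least $(1-\zeta)\bar\varphi\delta q'^J$. Its standard deviation is $O(\delta M^{-1/2})$. All our choices will have $q'^J=n^{-o(1)}$. So, with probability tending to one,
$$\int w\,dF\ge c\,\delta q'^J.\tag{13}$$

**Step 3: the divergence.** The covariates have the same law under both mixtures. Under the null mixture, the $\xi_i$ are fair signs independent of the covariates. The likelihood ratio is $\bar p^{-1}\sum_k\Lambda_k$, where $\Lambda_k$ is the posterior mean of $\prod_i\{1+w_k(X_i)\xi_i\}$ given the covariates in block $k$, and $w_k$ is the perturbation on that block.

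For $k\ne k'$, the variables $\Lambda_k$ and $\Lambda_{k'}$ are independent given the signs. This yields
$$\mathbb E\Lambda_k\Lambda_{k'}=\mathbb E(1+\bar w\bar w')^n\le\mathbb Ee^{n\bar w\bar w'},$$
where $\bar w$ and $\bar w'$ are independent copies of $\delta\bar\varphi M^{-1}\sum_Bv_Bz_B$. They are centered and sub-Gaussian with variance proxy $C\delta^2/M$. Hence the last expectation is at most $(1-Cn^2\delta^4/M^2)^{-1/2}=1+o(1)$.

For $\mathbb E\Lambda_k^2$, condition on which cube contains each observation. Every cube has mass $1/M$. The memberships are therefore independent of the pairs $(z_B,v_B)$, and the cubes are conditionally independent. A cube containing $N$ observations contributes the factor
$$1+\sum_{\emptyset\ne I\subset\{1,\dots,N\}}\mathbb E\Big(\mathbb E\Big[\prod_{i\in I}w(X_i)\,\Big|\,X_1,\dots,X_N\Big]\Big)^2 .$$
Each term is at most $\delta^{2|I|}$. For $I=\{i\}$, the inner expectation is proportional to
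$$\varphi_B(X_i)\;\mathbb E_{z,v}\Big[v\prod_{i'=1}^N\{1+(z-1)\chi_B(X_{i'})\}\Big].$$
If $\varphi_B(X_i)\ne0$, the $i$th factor equals $z$. The product is then a polynomial in $z$ of degree at most $N$ with no constant term. By (12), the term vanishes when $N\le J$.

The cube therefore contributes at most $1+\Phi(N)$, where
$$\Phi(N)=N\delta^2\,\mathbb I(N>J)+\sum_{i\ge2}\binom Ni\delta^{2i}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations. Hence $\mathbb E\Lambda_k^2\le\exp\{M\,\mathbb E\Phi(N)\}$ with $N\sim\mathrm{Bin}(n,1/M)$.

Put $\lambda=n/M\le1$. Then $\mathbb E\binom Ni\le\lambda^i/i!$ and
$$\mathbb E[N\,\mathbb I(N>J)]\le(J+1)\,\mathbb E\binom N{J+1}\le\lambda^{J+1}.\tag{14}$$
The $\chi^2$ divergence is thus at most
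$$\frac{e^{\mathcal E}-1}{\bar p}+o(1),\qquad \mathcal E=n\delta^2\lambda^J+\frac{n^2\delta^4}M .$$
With $\bar p=\lfloor p/s\rfloor$, this is small by (11) whenever $\mathcal E/L$ is small. With $\bar p=1$, it is small whenever $\mathcal E$ is small.

**Step 4: choice of $M$ and $J$.** In regime (iii), take $M\asymp M_{j_*}$, which exceeds $n$ by a positive power of $n$. Take $J$ to be a large constant. Then $\mathcal E\le o(1)+C\kappa_0^4L$, and (10) and (13) give $\rho_n^*\ge c\eta$.

On the line $\gamma=1-4\beta$, take $M\asymp n^{1+\iota}$ for any fixed $\iota>0$, and take $J$ to be a large constant. Then $\mathcal E=o(L)$, so $\rho_n^*\ge cn^{-\beta(1+\iota)}$.

In regime (ii), take
$$t=\sqrt{(1-2\beta)\tau'\log n/\beta},\qquad ne^t\le M\le Cne^t,\qquad J=\lceil(1-2\beta)\log n/t\rceil.\tag{15}$$
Then $n\delta^2\lambda^J\le e^{-2\beta t}\to0$ and $n^2\delta^4/M\le n^{1-4\beta}=o(L)$. Therefore
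$$\rho_n^*\ge c\,n^{-\beta}e^{-\beta t-\tau'J}\ge c\,n^{-\beta}\exp\Big\{-2\sqrt{\beta(1-2\beta)\tau'\log n}\Big\}.$$
If $\gamma=0$, then $\beta>1/4$ and $\mathcal E\to0$. We may then use $\bar p=1$, for which $\tau'=\tau$. This completes the proof of Theorem 1.

**Step 5: the model-free null.** Let $\beta<1/2$, take $\bar p=1$, and choose $M$ and $J$ as in (15). Compare the prior on $w$ with the prior on $-w$, using the same design prior in both.

Since $\delta=o(q^J)$, (10) and (13) show that, with probability tending to one, the first prior gives $D\ge\Delta+c\delta q^J$ and the second gives $0<D\le\Delta$.

Given the cube memberships, both mixtures are products over cubes. On a cube with $N$ observations, their densities are proportional to
$$\mathbb E_{z,v}\prod_{i=1}^N\{1+(z-1)\chi_B(X_i)\}\{1\pm\delta v\varphi_B(X_i)\xi_i\}.$$
The difference contains only odd powers of $v$, each equal to $v$, and every nonzero term contains a factor $z$. By (12), the two densities coincide when $N\le J$.

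For $N>J$, joint convexity and subadditivity bound the squared Hellinger distance on the cube by $CN\delta^2$. Summing over cubes and using (14), the squared Hellinger distance between the mixtures is at most $Cn\delta^2\lambda^J\to0$. This proves Theorem 2(ii) and the remaining lower bound in Theorem 2(iii). ∎
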